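\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\hfill$\Box$}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_\theta}
\newcommand{\Prb}{\mathbb{P}_\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{T^\star_{\theta,\eps}}

\begin{document}
\title{Best Policy Identification in Contextual Linear Bandits:\\
A Short Proof for Track-and-Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning how to tilt the antennas of a cellular network can be cast as the identification of an $\eps$-optimal policy in a contextual linear bandit. The main theorem of Vannella, Proutiere, Jedra and Jeong states that a track-and-stop algorithm does this with risk $\delta$ using, as $\delta\to0$, at most a constant times $\Ts\log(1/\delta)$ samples, almost surely and in expectation. In this paper, we give a short and complete proof. Uniform continuity and Jensen's inequality yield one pathwise bound on the stopping time, from which both guarantees follow with the constant $1+u$, where $u>0$ is the free parameter of the threshold. The proof needs no regularity of the set of optimal allocations and no convergence of the sampling proportions. The printed statement requires some corrections, which we justify by examples. In particular, it can fail when a gap equals $\eps>0$ exactly, and we restore it there by a small change of the tracked objective.
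\end{abstract}

\section{Introduction}
An operator who tunes antenna tilts from data pays for each trial, and so wants to stop experimenting as soon as a good policy can be certified. Vannella, Proutiere, Jedra and Jeong \cite{VPJJ} model this task as Best Policy Identification (BPI) in a Contextual Linear Multi-Armed Bandit (CL-MAB). Their algorithm estimates the unknown parameter $\theta$, tracks an allocation that is optimal for the estimate, and stops on a likelihood ratio test. Their main result \cite[Th.~3]{VPJJ} bounds its asymptotic sample complexity by a constant times an instance-specific quantity $\Ts$.

The argument sketched in \cite{VPJJ} adapts that of Jedra and Proutiere \cite{JP}. It shows that the set of optimal allocations is convex and upper hemicontinuous in $\theta$, that such a set can be tracked, and that the sampling proportions converge to it. An inversion lemma then gives the almost sure bound. The bound in expectation takes a second, longer argument.

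In this paper, we follow only the \emph{value} of the tracked allocations. After a random time $M$ with finite mean, each of them has nearly optimal value, by uniform continuity. So does their average, by concavity. The stopping statistic therefore stays above a straight line, and for each small $\eta>0$ the stopping time satisfies
\begin{equation}\label{eq:path}
\tau_\delta\le 1+\frac{\psi M+(1+u)\log(1/\delta)}{\psi-4\eta},
\qquad \psi=\frac1{\Ts}.
\end{equation}
Here $M$ depends on $\eta$ but not on $\delta$, so both guarantees are immediate. The only deviation bounds used are those of Ville and Azuma--Hoeffding. We keep the forced exploration, the threshold and the lazy updates of \cite{VPJJ}, and we assume neither a bounded parameter set nor a unique optimal allocation.

The theorem of \cite{VPJJ} is not correct exactly as printed. Its two definitions of $\Ts$ differ, and we use the one on which its proof relies (Remark~\ref{rem:T}). Its tracking rule needs a normalization (Remark~\ref{rem:alg}). Finally, the bound can fail on the finitely many hyperplanes where a gap equals $\eps>0$. We prove it for the original algorithm everywhere else (Theorem~\ref{th:main}), and without this exception for a slightly different objective (Theorem~\ref{th:all}). The same proof covers passive learning (Theorem~\ref{th:passive}).

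\section{Previous Work}
\subsection{Analyses Based on Allocations}
Track-and-stop is due to Garivier and Kaufmann \cite{GK}. Degenne and Koolen \cite{DK} handled non-unique optimal allocations through upper hemicontinuity and convexity. Jedra and Proutiere \cite{JP} did so for linear bandits, and introduced the threshold and the lazy updates used in \cite{VPJJ}. Other contextual versions appear in \cite{KA,Rus}, and recent analyses still pass through convergence to the optimal set \cite{Zhu,Abo}. When $\eps>0$, the exact information-theoretic constant involves a choice among the correct answers \cite{DK,JD}. Like \cite{VPJJ}, we do not aim at that constant.

\subsection{Analyses Based on Values}
The closest proof to ours is that of Poiani, Bernasconi and Celli \cite{PBC}, which builds on Degenne, Koolen and M\'enard \cite{DKM}. They bound the stopping statistic from below by a sum of values of the tracked allocations, and we borrow this idea. They assume bounded means, no contexts and exact optimization in each round, and estimate a succession of error terms. This gives them explicit finite-confidence bounds, which we do not obtain. In our proof, one modulus of continuity absorbs the errors due to estimation, tracking, random contexts and lazy updates.

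Working after an integrable random time goes back to Chernoff \cite{Che}; see also Qin, Klabjan and Russo \cite{QKR} and, recently, \cite{ND}. Lemma~\ref{lem:conf} below is the mixture argument of \cite{APS}, applied as in \cite{JP,VPJJ}. Lemma~\ref{lem:count} adapts counting arguments from \cite{GK,JP}. We prove both in full.

\section{Problem setting}
Let $\cX$ be a finite set of contexts and $\cA$ a set of $K$ arms. The known features $\phi_{x,a}$ span $\R^d$. In round $t$, the learner sees a context $x_t$, picks an arm $a_t$, and observes $r_t=\theta^\top\phi_{x_t,a_t}+\xi_t$. The contexts are i.i.d.\ with a known law $p$ of full support. The noises $\xi_t$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the contexts.

Put $\gamma^x_{a,b}=\phi_{x,b}-\phi_{x,a}$. The \emph{gap} of arm $a$ under a parameter $\mu$ is $\Delta_{x,a}(\mu)=\max_b\mu^\top\gamma^x_{a,b}$. For $\eps>0$, let $\cA_\eps(\mu,x)=\{a:\Delta_{x,a}(\mu)<\eps\}$ and $\Theta=\R^d$. For $\eps=0$, let $\cA_0(\mu,x)$ be the set of best arms, and let $\Theta$ consist of the parameters with a unique best arm in each context. This usual exclusion of ties is explicit in \cite{JP} and implicit in \cite{VPJJ}.

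\begin{definition}
An algorithm with stopping time $\tau$ and output $\hat a_\tau:\cX\to\cA$ is $(\eps,\delta)$-PAC if, under each $\theta\in\Theta$, it stops almost surely and $\Prb(\exists x:\Delta_{x,\hat a_\tau(x)}(\theta)>\eps)\le\delta$.
\end{definition}

\noindent\textbf{Notations.} An allocation $\alpha\in\Lambda$ assigns to each context $x$ a distribution $(\alpha_{x,a})_a$ on $\cA$, and $p\alpha$ is the vector $(p(x)\alpha_{x,a})_{x,a}$. For $w\in\R_+^{\cX\times\cA}$, let $V(w)=\sum_{x,a}w_{x,a}\phi_{x,a}\phi_{x,a}^\top$. We write $\|v\|_G^2=v^\top Gv$, $L=\max_{x,a}\|\phi_{x,a}\|$, and $d_\infty$ for the distance in supremum norm. Pairs with $\gamma^x_{a,b}=0$ are skipped in all minima, and we discard the trivial case in which no pair remains.

\section{The Complexity Term}
For $\mu\in\R^d$, let $\bar B_\eps(\mu)$ be the set of $\lambda\in\R^d$ such that $\Delta_{x,a}(\lambda)>\eps$ for some $x$ and some $a\in\cA_\eps(\mu,x)$. Following \cite[Sec.~IV-A]{VPJJ}, define
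\begin{align}
\Psi(\mu,w)&=\inf_{\lambda\in\bar B_\eps(\mu)}\tfrac12\|\lambda-\mu\|^2_{V(w)},\nonumber\\
(T^\star_{\mu,\eps})^{-1}&=\max_{\alpha\in\Lambda}\Psi(\mu,p\alpha),\label{eq:T}
\end{align}
and let $C^\star_\eps(\mu)$ be the set of maximizers. The set $\bar B_\eps(\mu)$ is a union of half-spaces $\{\lambda:\lambda^\top\gamma^x_{a,b}>\eps\}$, none of which contains $\mu$. Rescaling $\lambda-\mu$ in each of them gives
\begin{equation}\label{eq:Psi}
\Psi(\mu,w)=\min_{x,\ a\in\cA_\eps(\mu,x),\ b}\ (\eps-\mu^\top\gamma^x_{a,b})^2\,q^x_{a,b}(w),
\end{equation}
where $q^x_{a,b}(w)=\inf\{\frac12\|v\|^2_{V(w)}:v^\top\gamma^x_{a,b}=1\}$. If $V(w)\succ0$, Cauchy--Schwarz gives $q^x_{a,b}(w)=1/(2\|\gamma^x_{a,b}\|^2_{V(w)^{-1}})$. In particular, the uniform allocation has positive value for $\theta\in\Theta$, so $0<\Ts<\infty$.

Call $\theta\in\Theta$ \emph{regular} if $\eps=0$ or if no gap $\Delta_{x,a}(\theta)$ equals $\eps$. The proofs of all lemmas and theorems are in Section~\ref{sec:proofs}.

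\begin{lemma}\label{lem:psi}
For each $\mu$, the function $\Psi(\mu,\cdot)$ is nonnegative, concave, positively homogeneous and continuous. If $\theta$ is regular, $\Psi$ is jointly continuous on $B\times\R_+^{\cX\times\cA}$ for some closed ball $B$ around $\theta$.
\end{lemma}

\begin{remark}\label{rem:T}
A closed form, presented in \cite{VPJJ} as equivalent to \eqref{eq:T}, keeps only the pairs of arms whose means differ by at least $\eps$. The two agree for $\eps=0$. For $\eps>0$ the theorem is false with the closed form (Section~\ref{ex:T}).
\end{remark}

\section{Algorithms}
We now recall the algorithms of \cite{VPJJ} and state what we need from each component. The sampling rule does not depend on $\delta$. We let it run forever, so that all the stopping times $\tau_\delta$ are defined on one probability space.

\subsection{Least-Squares Estimator}
Let $N_{x,a}(t)$ count the rounds $s\le t$ with $(x_s,a_s)=(x,a)$. Write $N(t)$ for the vector of these counts, $N_x(t)=\sum_aN_{x,a}(t)$, and $A_t=V(N(t))$. The estimator is $\hat\theta_t=A_t^\dagger\sum_{s\le t}r_s\phi_{x_s,a_s}$, where $\dagger$ denotes the pseudo-inverse.

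\subsection{Stopping and decision rule}
When $A_t\succ0$, define
\begin{align*}
Z^x_{a,b}(t)&=\operatorname{sgn}(\eps-\hat\theta_t^\top\gamma^x_{a,b})\,
\frac{(\eps-\hat\theta_t^\top\gamma^x_{a,b})^2}{2\|\gamma^x_{a,b}\|^2_{A_t^{-1}}},\\
Z(t)&=\min_x\ \max_{a\in\cA_\eps(\hat\theta_t,x)}\ \min_b\ Z^x_{a,b}(t).
\end{align*}
Fix $u,c>0$. The threshold and the stopping time are
\begin{align*}
\beta(\delta,t)&=(1+u)\log\frac{\det(I_d+A_t/(uc))^{1/2}}{\delta},\\
\tau_\delta&=\inf\{t:A_t\succeq cI_d,\ Z(t)>\beta(\delta,t)\}.
\end{align*}
In each context, the output is an arm attaining the maximum in $Z(\tau_\delta)$. Replacing that maximum by a minimum and comparing with \eqref{eq:Psi}, we get
\begin{equation}\label{eq:Z}
Z(t)\ge\Psi(\hat\theta_t,N(t)).
\end{equation}
Also, since $A_t\preceq tL^2I_d$,
\begin{equation}\label{eq:beta}
\beta(\delta,t)\le(1+u)\log(1/\delta)+g(t),
\end{equation}
where $g(t)=\frac{(1+u)d}{2}\log(1+tL^2/(uc))$.

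\begin{lemma}\label{lem:conf}
Under any sampling rule, with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
\tfrac12\|\hat\theta_t-\theta\|_{A_t}^2\le\beta(\delta,t)\quad\text{for all $t$ with }A_t\succeq cI_d.
\end{equation}
On this event, no arm with gap larger than $\eps$ is output.
\end{lemma}

\subsection{Sampling rule}
\textit{a) Forced exploration.} For each $x$, choose a set $\cA_x$ of $d_x\le d$ arms whose features form a basis of the span of $\{\phi_{x,a}\}_a$. Put $G_x=\sum_{a\in\cA_x}\phi_{x,a}\phi_{x,a}^\top$, so that $\sum_xG_x\succ0$, and $A_t(x)=\sum_aN_{x,a}(t)\phi_{x,a}\phi_{x,a}^\top$. When $x_{t+1}=x$, the learner tests whether
\begin{equation}\label{eq:test}
\sqrt{d_x}\,A_t(x)\succeq\sqrt{N_x(t)}\,G_x .
\end{equation}
If the test fails, the round is \emph{forced}. The forced rounds of context $x$ play the arms of $\cA_x$ in cyclic order.

\textit{b) Tracking rule.} Let $\alpha(t)\in\Lambda$ be a target determined by the first $t-1$ rounds, and let
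\[
R_{x,a}(t)=\sum_{s\le t}\alpha_{x,a}(s)\mathbf 1_{\{x_s=x\}},\qquad
\bar\alpha(t)=\frac1t\sum_{s\le t}\alpha(s).
\]
If \eqref{eq:test} holds, the learner plays
\begin{equation}\label{eq:track}
a_{t+1}\in\argmin_{a:\,R_{x,a}(t)>0}\big(N_{x,a}(t)-R_{x,a}(t)\big),
\end{equation}
or any arm on the first visit to $x$. The next two lemmas hold for any sequence of targets. The first is deterministic.

\begin{lemma}\label{lem:count}
For all $x,a,t$ and all integers $k\ge0$:
\begin{itemize}
\item[(i)] $|N_{x,a}(t)-R_{x,a}(t)|\le K(\sqrt{dt}+d+1)$;
\item[(ii)] if $N_x(t)\ge(k+1)d_x$, then $A_t(x)\succeq\sqrt k\,G_x$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:time}
There is $c_1>0$ such that, for each $\theta\in\R^d$ and $\kappa>0$, some random time $S$ with all moments finite has the following property. For all $t>S$,
\begin{gather*}
A_t\succeq c_1\sqrt t\,I_d\succeq cI_d,\qquad \|\hat\theta_t-\theta\|\le\kappa,\\
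\|N(t)/t-p\bar\alpha(t)\|_\infty\le\kappa .
\end{gather*}
\end{lemma}

As in \cite{VPJJ}, the targets may be approximate and rarely updated. We only require constants $y,\rho>0$ and a sequence $1\le\ell(t)\le t$ with $\liminf_t\ell(t)/t^\rho>0$ such that, for each $\kappa>0$, some $h(\kappa)<\infty$ and all $t$,
\begin{equation}\label{eq:lazy}
\Prb\Big(\inf_{s\ge\ell(t)}d_\infty\big(\alpha(t),C^\star_\eps(\hat\theta_s)\big)>\kappa\Big)\le\frac{h(\kappa)}{t^{2+y}}.
\end{equation}
For instance, any choice $\alpha(t+1)\in C^\star_\eps(\hat\theta_t)$ qualifies.

\begin{remark}\label{rem:alg}
We have corrected misprints of \cite{VPJJ} in the denominator of $Z^x_{a,b}$, in the cyclic index and in the growth condition on $\ell$. Its tracking rule has the factor $\mathbf 1_{\{x_s=x\}}$ in the support constraint only, and so compares counts of total $N_x(t)$ with targets of total $t$. We restore the factor. The target $\alpha(s)$ must then be fixed before $x_s$ is seen (Section~\ref{ex:timing}). A target computed from the first $s$ rounds is therefore used one round later, which preserves \eqref{eq:lazy}.
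\end{remark}

\subsection{Passive learning algorithm}
Here the arms are drawn from a fixed $\alpha\in\Lambda$, and $\theta$ lies in a known subspace $U$ of the span of $\{\phi_{x,a}:\alpha_{x,a}>0\}$. Let the rows of $P$ form an orthonormal basis of $U$. The algorithm applies the above stopping and decision rules to the model with features $P\phi_{x,a}$ and parameter $P\theta$. In line with Remark~\ref{rem:T}, we set $T_{\theta,\eps}(\alpha)=1/\Psi(P\theta,p\alpha)$, with $\Psi$ computed in that model.

\subsection{Sample complexity guarantees}
Our main result is \cite[Th.~3]{VPJJ}, with an explicit constant.

\begin{theorem}\label{th:main}
Let $\eps\ge0$ and assume \eqref{eq:lazy}. The active algorithm is $(\eps,\delta)$-PAC, and for every regular $\theta$,
\begin{align*}
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}&\le(1+u)\Ts\quad\text{a.s.},\\
\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}&\le(1+u)\Ts .
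\end{align*}
\end{theorem}

If $\cA_\eps$ were defined by a weak inequality, $\Ts$ would be infinite at every non-regular $\theta$, and no exception would be needed. With the strict inequality of \cite{VPJJ}, regularity cannot be dropped (Section~\ref{ex:boundary}). The cause is the discontinuity of $\Psi$, which can be removed. Define
\[
\tilde\Psi(\mu,w)=\min_{x,a,b}\big(\eps+2\Delta_{x,a}(\mu)+\Delta_{x,b}(\mu)\big)^2q^x_{a,b}(w).
\]

\begin{theorem}\label{th:all}
If \eqref{eq:lazy} holds with $\argmax_{\alpha}\tilde\Psi(\hat\theta_s,p\alpha)$ in place of $C^\star_\eps(\hat\theta_s)$, then the conclusions of Theorem~\ref{th:main} hold for every $\theta\in\Theta$, with the same $\Ts$.
\end{theorem}

\begin{theorem}\label{th:passive}
For the passive algorithm, the conclusions of Theorem~\ref{th:main} hold for every $\theta\in U\cap\Theta$, with $T_{\theta,\eps}(\alpha)$ in place of $\Ts$.
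\end{theorem}

\section{Examples}
These examples justify our corrections and are not used in the proofs. All have $\eps=1$.

\subsection{The closed form is too small}\label{ex:T}
Take one context, three arms with features $0,e_1,e_2$, and $\theta=(-1/2,-D)$ with $D\ge2$. The closed form ignores the pair $\{1,2\}$, and the allocation $(0,\frac12,\frac12)$ shows that it is at most $8/D^2$. By Lemma~\ref{lem:time}, $\hat\theta_t\to\theta$ a.s., so eventually $Z(t)\le\max\{Z_{1,2}(t),Z_{2,1}(t)\}\le2t$. Hence $\liminf_{\delta\to0}\tau_\delta/\log(1/\delta)\ge1/2$ for every $D$, and no universal constant can work.

\subsection{Targets must precede contexts}\label{ex:timing}
Take two equally likely contexts, both with features $e_1,e_2$. For every $\mu$, $C^\star_\eps(\mu)=\{\alpha:\alpha_{1,1}+\alpha_{2,1}=1\}$. If $\alpha(t)$ could depend on $x_t$, we could pick it in this set with $\alpha_{x_t,1}(t)=1$. Then $R_{x,2}\equiv0$, and arm $2$ is played $O(\sqrt t)$ times by Lemma~\ref{lem:count}. The sample means are a.s.\ bounded, so $Z(t)=O(\sqrt t)$ and $\tau_\delta/\log(1/\delta)\to\infty$.

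\subsection{A gap equal to $\eps$}\label{ex:boundary}
Take the features of Section~\ref{ex:T}, $\theta=(-1,-2)$ and $\alpha(t+1)\in C^\star_\eps(\hat\theta_t)$. Then $\Psi(\theta,\alpha)=\frac12\min\{4\alpha_2,9\alpha_3\}$, so $\Ts=13/18$.

As $\mu\to\theta$ with $\mu_1\le-1$, the maximizers satisfy $\alpha_2\to9/13$. If $\mu_1>-1$, the term $\frac12(1+\mu_1)^2\alpha_2$ enters \eqref{eq:Psi}. For fixed $\zeta\in(0,1)$ and $\mu$ close to $\theta$, it is the smallest term at $(0,1-\zeta,\zeta)$, so every maximizer has $\alpha_2\ge1-\zeta$. Thus $\alpha_2\to1$ on this side. Since $\hat\theta_t\to\theta$, Lemma~\ref{lem:count} gives $N_2(t)\ge t/2$ eventually.

Now $\hat\theta_{t,1}+1$ has the sign of $W_{N_2(t)}$, where $W$ is the Gaussian random walk formed by the noises of arm $2$. Fix an integer $k>2$. The probability that $W_j>0$ for all $j\in[n,kn]$ is at least the probability that a Brownian motion is positive on $[1,k]$, which is positive and independent of $n$. By the Hewitt--Savage law, this event a.s.\ occurs for infinitely many $n$. Along these $n$, $\alpha_3(t+1)\to0$ uniformly over $2n\le t\le kn$, so $N_3(kn)\le2n+o(n)$. As $k$ is arbitrary, $\liminf_tN_3(t)/t=0$.

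Finally, $N_3(t)\to\infty$, and eventually $Z(t)\le\max\{Z_{1,3}(t),Z_{2,3}(t)\}\le5N_3(t)$. For large $t$, the choice $\log(1/\delta)=5N_3(t)$ therefore gives $\tau_\delta>t$. Hence $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)=\infty$ a.s.

\section{Proofs}\label{sec:proofs}
We use two classical inequalities. By Ville's, a nonnegative martingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. By Azuma--Hoeffding, a martingale started at $0$ with increments in $[-1,1]$ exceeds $z$ in absolute value at time $t$ with probability at most $2e^{-z^2/(2t)}$.

\subsection{Proof of Lemma \ref{lem:psi}}
Each $q=q^x_{a,b}$ is an infimum of linear forms in $w$ with nonnegative coefficients. So it is nonnegative, concave, homogeneous, nondecreasing and upper semicontinuous. If $w_n\to w$ and $0<\zeta<1$, then $w_n\ge\zeta w$ eventually, whence $\liminf_n q(w_n)\ge\zeta q(w)$. Thus $q$ is continuous. Both claims now follow from \eqref{eq:Psi}, because the sets $\cA_\eps(\cdot,x)$ are constant near a regular $\theta$.\ep

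\subsection{Proof of Lemma \ref{lem:conf}}
Let $Y_t=\sum_{s\le t}\xi_s\phi_{x_s,a_s}$. For each $v\in\R^d$, the process $\exp(v^\top Y_t-\frac12\|v\|^2_{A_t})$ is a martingale started at $1$. So is its average over $v\sim\mathcal N(0,I_d/(uc))$, which equals
\[
\det(I_d+A_t/(uc))^{-1/2}\exp\big(\tfrac12\|Y_t\|^2_{(A_t+ucI_d)^{-1}}\big).
\]
If $A_t\succeq cI_d$, then $A_t+ucI_d\preceq(1+u)A_t$, so
\[
\|\hat\theta_t-\theta\|^2_{A_t}=\|Y_t\|^2_{A_t^{-1}}\le(1+u)\|Y_t\|^2_{(A_t+ucI_d)^{-1}}.
\]
Ville's inequality gives \eqref{eq:conf}. Suppose that $a$ is output for $x$ at time $t$, although $\theta^\top\gamma>\eps$ for some $\gamma=\gamma^x_{a,b}$. Since $Z^x_{a,b}(t)>\beta(\delta,t)>0$,
\[
0<\eps-\hat\theta_t^\top\gamma\le(\theta-\hat\theta_t)^\top\gamma\le\|\hat\theta_t-\theta\|_{A_t}\|\gamma\|_{A_t^{-1}}.
\]
Hence $\frac12\|\hat\theta_t-\theta\|^2_{A_t}\ge Z^x_{a,b}(t)>\beta(\delta,t)$, and \eqref{eq:conf} fails.\ep

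\subsection{Proof of Lemma \ref{lem:count}}
(i) Let $F$ be the number of forced rounds of context $x$ up to time $t$. If $j$ full cycles precede the last of them, the matrix tested in that round is $\succeq jG_x$. The test failed, so $j<\sqrt{t/d_x}$ and $F\le(j+1)d_x\le\sqrt{dt}+d$.

Both $N_{x,\cdot}$ and $R_{x,\cdot}$ sum to $N_x$, so an unforced round picks an arm with $N_{x,a}\le R_{x,a}$. As $R_{x,a}$ is nondecreasing, counting from the last unforced pull of $a$ (or from time $0$) gives $N_{x,a}(t)-R_{x,a}(t)\le F+1$. These $K$ differences sum to zero, which proves (i).

(ii) We use induction on $k$, the case $k=0$ being trivial. Consider the visits to $x$ numbered $kd_x+1,\dots,(k+1)d_x$. If one of them is unforced, \eqref{eq:test} gives the claim. Otherwise they add $G_x$ to a matrix that was already $\succeq\sqrt{k-1}\,G_x$, and $\sqrt{k-1}+1\ge\sqrt k$.\ep

\subsection{Proof of Lemma \ref{lem:time}}
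Let $E_t$ be the event that \eqref{eq:conf} holds with $\delta=e^{-t^{1/4}}$ and that
\[
|R_{x,a}(t)-tp(x)\bar\alpha_{x,a}(t)|\le t^{3/4}\quad\text{for all }x,a.
\]
The difference on the left is a martingale, with increments $\alpha_{x,a}(s)(\mathbf 1_{\{x_s=x\}}-p(x))$. Hence
\[
\Prb(E_t^c)\le e^{-t^{1/4}}+2K|\cX|e^{-\sqrt t/2}.
\]
Work on $E_t$ with $t$ large; all the constants that follow are deterministic. Lemma~\ref{lem:count}(i) gives $\|N(t)/t-p\bar\alpha(t)\|_\infty=O(t^{-1/4})$. Summing over arms, $N_x(t)\ge p(x)t/2$ for all $x$. Lemma~\ref{lem:count}(ii) and $\sum_xG_x\succ0$ then give $A_t\succeq c_1\sqrt t\,I_d\succeq cI_d$. By \eqref{eq:conf} and \eqref{eq:beta}, $c_1\sqrt t\,\|\hat\theta_t-\theta\|^2=O(t^{1/4})$.

So the claims hold on $E_t$ for all $t$ beyond a constant $t_0$. The last time $S$ at which they fail satisfies $\E[S^m]\le t_0^m+\sum_tt^m\,\Prb(E_t^c)<\infty$ for all $m>0$.\ep

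\subsection{Proof of Theorem \ref{th:main}}
Let $\theta$ be regular. Put $\psi=1/\Ts$, pick $\alpha^\star\in C^\star_\eps(\theta)$, and fix $\eta\in(0,\psi/4)$. By Lemma~\ref{lem:psi} and compactness, there is $\kappa>0$ such that
\begin{equation}\label{eq:uc}
|\Psi(\mu,w)-\Psi(\theta,w')|\le\eta
\end{equation}
whenever $\|\mu-\theta\|\le\kappa$ and $w,w'\in[0,1]^{\cX\times\cA}$ satisfy $\|w-w'\|_\infty\le2\kappa$. Take $S$ from Lemma~\ref{lem:time}. Let $M$ be the last round $t$ (or $0$ if there is none) at which one of the following fails:
\[
\ell(t)>S,\quad \inf_{s\ge\ell(t)}d_\infty(\alpha(t),C^\star_\eps(\hat\theta_s))\le\kappa,\quad g(t)\le\eta t.
\]
The first fails only for $t=O(S^{1/\rho})$. By \eqref{eq:lazy}, the last failure of the second has mean at most $\sum_th(\kappa)t^{-1-y}$. The third fails only up to a deterministic time. So $\E[M]<\infty$.

Let $t>M$. There are $s>S$ and $\alpha'\in C^\star_\eps(\hat\theta_s)$ with $\|\alpha(t)-\alpha'\|_\infty\le2\kappa$. By \eqref{eq:uc}, the optimality of $\alpha'$, and \eqref{eq:uc} again,
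\begin{equation}\label{eq:value}
\begin{split}
\Psi(\theta,p\alpha(t))&\ge\Psi(\hat\theta_s,p\alpha')-\eta\\
&\ge\Psi(\hat\theta_s,p\alpha^\star)-\eta\ge\psi-2\eta.
\end{split}
\end{equation}
Also $t\ge\ell(t)>S$, so Lemma~\ref{lem:time} applies at time $t$. Using \eqref{eq:Z} and homogeneity, then \eqref{eq:uc}, Jensen's inequality and \eqref{eq:value},
\begin{align*}
Z(t)&\ge t\,\Psi(\hat\theta_t,N(t)/t)\ge t\,\Psi(\theta,p\bar\alpha(t))-\eta t\\
&\ge\sum_{s\le t}\Psi(\theta,p\alpha(s))-\eta t\ge(t-M)(\psi-2\eta)-\eta t.
\end{align*}
Together with \eqref{eq:beta}, this shows that for all $t>M$ we have $A_t\succeq cI_d$ and
\[
Z(t)-\beta(\delta,t)\ge(\psi-4\eta)t-\psi M-(1+u)\log(1/\delta).
\]
The first integer $t$ that makes the right side positive exceeds $M$. This proves \eqref{eq:path} for all $\delta$ at once. Divide \eqref{eq:path}, or its expectation, by $\log(1/\delta)$. Letting $\delta\to0$, and then $\eta\to0$ along a sequence, gives both bounds.

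For the PAC property, Lemma~\ref{lem:conf} bounds the error probability, and \eqref{eq:path} gives $\tau_\delta<\infty$ for regular $\theta$. If $\theta$ is not regular, then $\eps>0$. Taking a best arm for $\hat\theta_t$ in the definition of $Z(t)$ gives $Z(t)\ge\eps^2c_1\sqrt t/(8L^2)$ for all large $t$, by Lemma~\ref{lem:time}. By \eqref{eq:beta}, this eventually exceeds $\beta(\delta,t)$.\ep

\subsection{Proof of Theorem \ref{th:all}}
Gaps are continuous, so $\tilde\Psi$ has the properties in Lemma~\ref{lem:psi} at every $\theta$. It also satisfies \eqref{eq:Z}: if $a$ is a best arm for $\hat\theta_t$, then $Z^x_{a,b}(t)$ is one of the terms defining $\tilde\Psi(\hat\theta_t,N(t))$. The previous proof thus applies with $\psi=\max_\alpha\tilde\Psi(\theta,p\alpha)$, and it remains to check that $\tilde\Psi\ge\Psi$.

By continuity in $w$, we may assume $V(w)\succ0$. Fix $x$, drop it from the notation, and put $|\gamma|=\sqrt{2\Psi(\mu,w)}\,\|\gamma\|_{V(w)^{-1}}$. We must show that $|\gamma_{a,b}|\le\eps+2\Delta_a+\Delta_b$. For $a\in\cA_\eps$, \eqref{eq:Psi} gives the stronger bound $|\gamma_{a,b}|\le\eps-\Delta_a+\Delta_b$. Otherwise $\Delta_a\ge\eps$. Passing through a best arm $a^\star$, as is done for elimination algorithms \cite{Fiez}, we get
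\begin{align*}
|\gamma_{a,b}|\le|\gamma_{a^\star,a}|+|\gamma_{a^\star,b}|&\le2\eps+\Delta_a+\Delta_b\\
&\le\eps+2\Delta_a+\Delta_b,
\end{align*}
as required.\ep

\subsection{Proof of Theorem \ref{th:passive}}
In the projected model $V(p\alpha)\succ0$, since no nonzero vector of $U$ is orthogonal to all the sampled features. Set $\alpha(t)\equiv\alpha$. Lemma~\ref{lem:time} still holds: define $E_t$ with $N_{x,a}$ in place of $R_{x,a}$, and note that $A_t\succeq\frac t2V(p\alpha)$ on $E_t$ for large $t$. Now repeat the proof of Theorem~\ref{th:main} with $\tilde\Psi$ and $\psi=\tilde\Psi(P\theta,p\alpha)\ge1/T_{\theta,\eps}(\alpha)$. Each target has value exactly $\psi$, so the second condition defining $M$ is dropped and the conclusion of \eqref{eq:value} is immediate.\ep

\section{Conclusions}
We derived the almost sure and expected sample complexity guarantees for BPI in CL-MAB from the single inequality \eqref{eq:path}, in both the active and the passive setting. The argument asks only for a nonnegative objective that lies below the stopping statistic, is concave and homogeneous in the allocation, and is continuous near $\theta$. An explicit modulus in \eqref{eq:uc} would be the first step towards finite-confidence bounds, in the spirit of \cite{PBC}, for lazy contextual algorithms.

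\end{document}
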